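# Probabilistic Forecasting: The Number of Point Forecasts It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Good point estimators are easier to come by than good probabilistic ones, so it is attractive to build the latter from the former. The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus does this with one fit, and its analysis assumes that the conditional mean determines the conditional distribution. We remove this assumption and determine what the conversion costs. Our forecaster fits the point estimator to $k$ Brownian transformations of the response and bins the data by the joint level sets of the fits. With about $\ln n$ fits and no tuning, its excess score under every distribution is at most a constant times the squared error $\varepsilon^2$ of the fits plus the bias–variance bound of the best partition of the feature space. No black-box method achieves this with $o(\ln n)$ fits. For each fixed $k\ge3$, the square of the minimax mean error of black-box conversion has order $\inf_N\{N^{2/k}(\varepsilon^2+h(N))+N/n\}$, where $h(N)$ bounds the approximation error of $N$-cell partitions. Over all distributions, the minimax excess continuous ranked probability score has order $\varepsilon^2+k^{-2}$. The lower bounds allow each regression target to depend on the data and on all earlier fits.

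## 1 Introduction

A practitioner with a well-tuned point estimator would like to reuse it when a predictive distribution is needed. Hasson et al. [7] proposed LSF for this purpose: group the observations whose point predictions are close, and forecast with the responses in the group. Wrapped around the winner of the M5 accuracy competition, LSF was competitive, on the bottom-level series, with the leading entries of the uncertainty competition.

However, a single point forecast cannot distinguish two situations with equal means and different spreads. The consistency theorem of [7] excludes such situations through its Assumption 1c, and it gives no rate. This leaves open the question behind the method. Can every point estimator be turned into a probabilistic forecaster under every distribution, how many fits does this take, and how much accuracy is lost?

We prove the following.

1. A level-set forecaster with about $\ln n$ fits competes with the best partition of the feature space, up to the error of the fits. It needs no structural assumption on the distribution or the point estimator, and logarithmically many fits are necessary (Theorem 1). Any number of fits tending to infinity gives consistency (Corollary 1).

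2. One formula gives the minimax error for every fixed $k\ge3$, in terms of the sample size, the accuracy of the fits and the complexity of the family of conditional distributions (Theorem 2).

3. With no restriction on that family, order $1/\varepsilon$ fits are necessary and sufficient to convert point accuracy $\varepsilon$ into probabilistic accuracy $O(\varepsilon)$ (Theorem 3). The usual linear reductions need order $1/\varepsilon^2$.

Section 2 describes the forecaster and Section 3 states the theorems. Section 4 derives them from a general risk bound and three hard instances. Section 5 reviews earlier work, and the appendices contain the remaining proofs.

## 2 Brownian Level Set Forecaster

Let $(X,Y)$ have law $P$ on $\mathbb R^d\times\mathcal Y$. Fix a measurable map $\varphi$ from $\mathcal Y$ into the unit ball of a separable Hilbert space $H$. For a distribution $Q$ on $\mathcal Y$ put $u_Q=\int\varphi\,dQ$, and score $Q$ at the outcome $y$ by $\|u_Q-\varphi(y)\|^2$.

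The main case is $\mathcal Y=[0,1]$, $H=L^2[0,1]$ and $\varphi(y)=1_{[0,y)}$. Then $1-u_Q$ is the CDF of $Q$, and the score is the continuous ranked probability score (CRPS).

Write $U(x)=\mathbb E(\varphi(Y)\mid X=x)$. For a forecast $x\mapsto\hat Q_x$, write $\hat U(x)=u_{\hat Q_x}$ and
$$\mathrm{Reg}=\mathbb E\|\hat U(X)-U(X)\|^2,\qquad \mathrm{Err}=\mathbb E\|\hat U(X)-U(X)\|.$$
The expectations are over a fresh $X$, the data and all auxiliary randomness. The *regret* Reg is the expected score of the forecast minus that of the true conditional law. The *mean error* Err satisfies $\mathrm{Err}^2\le\mathrm{Reg}$. The letters $c,C$ denote positive absolute constants, with any dependence shown by a subscript.

**Choosing the targets.** Let $(b_i)$ be an orthonormal basis of $H$ and let $g_{ji}$ be independent standard normal variables. Define
$$W_j(y)=\sum_i g_{ji}\langle b_i,\varphi(y)\rangle,\qquad j=1,\dots,k,$$
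with the value $0$ where the series diverges. For the CRPS we use the Haar basis. The series then converges uniformly almost surely, and the $W_j$ are independent Brownian motions.

---

**Algorithm 1:** Brownian Level Set Forecaster (BLSF)

**Input:** three independent IID samples of size $n$ from $P$, a point estimator $\mathcal A$, a number of fits $k$, and $\lambda\in(0,1]$ (default $1$).

1. For $j=1,\dots,k$, train $\mathcal A$ on the pairs $(X_i,W_j(Y_i))$ of the first sample, obtaining $f_j$. Put $z(x)=k^{-1/2}(f_1(x),\dots,f_k(x))$.
2. Start with an empty set $\mathcal C$ of centers. Go through the second sample, adding $z(X_i)$ to $\mathcal C$ with probability $\min\{1,\operatorname{dist}(z(X_i),\mathcal C)^2/\lambda\}$. The first point is always added.
3. Assign each $x$ to the bin of the center nearest to $z(x)$, breaking ties in favor of the oldest center.

**Output:** at $x$, the empirical distribution of the third-sample responses in the bin of $x$, or a fixed distribution if there are none.

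---

**Measuring the point estimator.** The only property of $\mathcal A$ that enters our bounds is its mean squared error on these targets,
$$\varepsilon_{\mathcal A}^2=\frac1k\sum_{j=1}^k\mathbb E\big(f_j(X)-\mathbb E(W_j(Y)\mid X,W_j)\big)^2 .$$
The regression function of $W_j(Y)$ has mean square increments $\|U(x)-U(x')\|^2$. It therefore depends on the same features as $U$ and is as smooth as $U$ in mean square.

**Remark 1.** Hasson et al. note that their wrapper has no simple extension to hierarchical aggregates. Let $Y$ be a vector and let $a_1(Y),\dots,a_J(Y)\in[0,1]$ be its rescaled aggregates. The map $\varphi(y)=J^{-1/2}(1_{[0,a_l(y))})_{l\le J}$ gives the CRPS averaged over the hierarchy. BLSF outputs a joint distribution, so its forecasts are coherent, and the number of fits in Theorem 1(a) below does not depend on $J$.

## 3 Main Theorems: The Cost of the Conversion

We measure the complexity of $P$ by
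$$D(N)=\inf_{\Gamma\subset H,\ 1\le|\Gamma|\le N}\ \mathbb E\min_{v\in\Gamma}\|U(X)-v\|^2 .$$
This is the least approximation error of a partition of the feature space into $N$ measurable cells of any shape. For every $P$ we have $D(N)\le1$ and $D(N)\downarrow0$. A forecaster who was told the best such partition would have regret at most $D(N)+4N/n$, by Lemma 1 below.

Lower bounds require a model of black-box access. All statements about this model concern the CRPS on $[0,1]$, and all rules are assumed measurable.

**Definition 1.** *Let $\varepsilon\in[0,1]$. An $\varepsilon$-oracle for $P$ answers each target $\psi:\mathbb R^d\times[0,1]\to[-1,1]$ with a function $f$ such that*
$$\mathbb E\big(f(X)-\mathbb E(\psi(X,Y)\mid X)\big)^2\le\varepsilon^2 .$$
*A $k$-fit wrapper receives $2n$ IID observations and a random seed, submits $k$ targets in succession, and outputs a forecast. Each target may depend on the observations, the seed and all functions returned so far. The oracle may be randomized, for example through a training sample, independently of the wrapper's observations and seed.*

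BLSF becomes a $k$-fit wrapper once its targets are *normalized*: submit $W_j/\|W_j\|_\infty$, clip the answer to $[-1,1]$, and multiply by $\|W_j\|_\infty$. Doob's inequality then gives $\varepsilon_{\mathcal A}^2\le4\varepsilon^2$.

**Theorem 1.** *(a) Let $\lambda=1$ and $k\ge\max\{3,\ln n\}$. For every $\varphi$, $P$ and $\mathcal A$, BLSF satisfies*
$$\mathrm{Reg}\le C\Big(\varepsilon_{\mathcal A}^2+\inf_{N\ge1}\Big\{D(N)+\frac Nn\Big\}\Big).$$

*(b) Let $B\ge1$. If a $k$-fit wrapper, given a $0$-oracle, satisfies $\mathrm{Reg}\le B\inf_N\{D(N)+N/n\}$ for every $P$, then $k\ge c_B\ln n$.*

The next statement has the conclusion of [7, Theorem 1], with no structural assumption on $P$.

**Corollary 1.** *Let $Y$ be real-valued. Suppose that $\mathcal A$ is mean square consistent for $\mathbb E(\psi(Y)\mid X)$ for every continuous $\psi:\mathbb R\to[-1,1]$. Identify $\mathbb R$ with $(0,1)$ by an increasing homeomorphism, and run BLSF with normalized targets, $\lambda=1$ and any $k=k_n\to\infty$. Then its predictive CDF satisfies*
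$$\sup_y\ \mathbb E\big|\hat F(y\mid X)-P(Y\le y\mid X)\big|^2\to0 .$$

Now let the number of fits be prescribed. A *profile* is a nonincreasing function $h:\{1,2,\dots\}\to[0,1]$. Let $\mathsf R_k(h)$ be the infimum, over $k$-fit wrappers, of the supremum of Reg over all $P$ with $D\le h$ and all $\varepsilon$-oracles for $P$. Define $\mathsf E_k(h)$ in the same way with $\mathrm{Err}^2$, so that $\mathsf E_k(h)\le\mathsf R_k(h)$. Put
$$\Psi_k(h)=\inf_{N\ge1}\Big\{N^{2/k}\big(\varepsilon^2+h(N)\big)+\frac Nn\Big\}.$$

**Theorem 2.** *For every $k\ge3$, every $n$ and every profile with $h(1)\ge\varepsilon^2$,*
$$c\,k^{-4}\,\Psi_k(h)\le\mathsf E_k(h)\le C\,\Psi_k(h).$$
*If $N^\gamma h(N)$ is nondecreasing for some $\gamma\in[0,1)$, then also $\mathsf R_k(h)\le C_\gamma\Psi_k(h)$. BLSF attains both upper bounds. The lower bound also holds for $k=1,2$.*

The condition $h(1)\ge\varepsilon^2$ only excludes classes in which ignoring $X$ costs less than the error of the fits.

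For example, $h(N)=N^{-2/s}$ describes families of conditional laws of dimension $s$, with no smoothness required. With $\alpha=\max\{0,1-s/k\}$,
$$\Psi_k(h)\asymp\varepsilon^{2\alpha}+n^{-2\alpha/(2\alpha+s)} .$$
For fixed $k\ge3$, this is the order of $\mathsf E_k$ for all $s>0$ and of $\mathsf R_k$ for all $s>2$. If $k\le s$, no wrapper is uniformly consistent, even with exact fits. In particular, one-fit methods need a condition such as Assumption 1c of [7] already for one-dimensional families.

For infinite-dimensional families the dependence on $k$ is the main issue, and the next theorem determines it without the factor $k^{-4}$.

**Theorem 3.** *Let $\beta\ge0$, $h(N)=(1+\ln N)^{-\beta}$ and $m=\min\{k,1+\ln n\}$. For all $k,n\ge1$ and $\varepsilon\in[0,1]$, with constants depending only on $\beta$,*
$$\mathsf R_k(h)\asymp\mathsf E_k(h)\asymp\varepsilon^2+\min\{k^{-2},m^{-\beta}\}.$$
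*In particular ($\beta=0$), the minimax regret over all distributions has order $\varepsilon^2+k^{-2}$.*

**Remark 2.** Interpolating a CDF linearly between $k$ fixed thresholds, or expanding it in $k$ fixed basis functions, confines the forecast to a fixed $k$-dimensional affine space. If $Y=X$ is uniform on $[0,1]$, then $U(X)$ has the covariance of the Brownian bridge. Such forecasts therefore have regret at least $\sum_{j>k}(\pi j)^{-2}\ge1/(\pi^2(k+1))$. They need order $\varepsilon^{-2}$ fits to reach regret $O(\varepsilon^2)$, while Theorem 3 needs order $\varepsilon^{-1}$.

**Remark 3.** The data are assumed IID. The lower bounds concern conditional-mean fits on the given features, so they do not cover fits with other losses or with the threshold appended as a feature. For fixed $k$ and rapidly decaying profiles, such as $s\le2$ above, we determine the mean error but leave the exact order of the regret open.

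## 4 Method of Proof: Compare Two Points in the Same Bin

We draw two feature vectors from the same bin. Their point forecasts are close, so a Gaussian projection of the difference of their conditional laws is small. The main step shows that the laws themselves are then close on average, although the pair was selected using that very projection.

### 4.1 Setup and Existing Tools

Define $Gu=k^{-1/2}\big(\sum_i g_{ji}\langle b_i,u\rangle\big)_{j\le k}$. The vectors $u$ for which these series converge form a subspace on which $G$ is linear. Any random vector independent of $G$ lies in this subspace almost surely. The series also converge in $L^2$, so they commute with conditional expectation, and
$$\mathbb E|z(X)-GU(X)|^2=\varepsilon_{\mathcal A}^2. \tag{1}$$

Fixed orthogonal vectors have independent images under $G$. For fixed $u$, the length $|Gu|$ is distributed as $\chi\|u\|$, where $k\chi^2$ is chi-squared with $k$ degrees of freedom. Thus $\mathbb E\chi^2=1$, and the Chernoff bound gives
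$$\mathbb P(\chi\le1/y)\le(\sqrt e/y)^k\qquad(y\ge1). \tag{2}$$

The first lemma is the usual bias–variance bound for a partition. The second adapts Meyerson's analysis of online facility location [16]. Both are proved in Appendix A.

**Lemma 1.** *Fix a partition into $M$ cells, and forecast by the cellwise empirical distributions of $n$ IID observations. Given $X$, draw $X'$ from the law of $X$ conditioned on the cell containing $X$. Then $X'$ has the law of $X$, and*
$$\mathrm{Reg}\le\frac{4M}n+\frac12\mathbb E\|U(X)-U(X')\|^2,\qquad \mathrm{Err}\le\sqrt{\frac{4M}n}+\mathbb E\|U(X)-U(X')\|.$$

**Lemma 2.** *Run step 2 of Algorithm 1 on $n$ IID points with law $\nu$, and let $M=|\mathcal C|$. Let $\sigma^2$ be the mean squared distance under $\nu$ to a fixed nonempty set of at most $N$ points. Then, for a fresh $Z\sim\nu$,*
$$\mathbb E\min\Big\{1,\frac{\operatorname{dist}(Z,\mathcal C)^2}\lambda\Big\}\le\frac{\mathbb EM}n\le\frac{4N}n+\frac{12\sigma^2}\lambda .$$

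### 4.2 A Risk Bound for Any Number of Fits

Put $S(N)=\sum_{1\le l<N}D(l)$. The following inverse inequality is proved in Appendix A.3.

**Theorem 4.** *Let $k\ge3$ and $N\ge1$. Suppose that each of $V$ and $V'$ has the law of $U(X)$ and that each, taken alone, is independent of $G$. The joint law of $(G,V,V')$ is otherwise arbitrary. For an event $A$, put $\tau=\mathbb E\big(|G(V-V')|^21_A\big)+D(N)$. Then*
$$\mathbb E\big(\|V-V'\|^21_A\big)\le C\big(\tau+S(N)^{2/k}\tau^{1-2/k}\big),\qquad \big(\mathbb E\|V-V'\|1_A\big)^2\le CN^{2/k}\tau .$$

**Theorem 5.** *Let $k\ge3$, $\lambda\in(0,1]$, $N\ge1$ and $\Delta=\varepsilon_{\mathcal A}^2+D(N)+\lambda N/n$. Then BLSF satisfies*
$$\mathrm{Reg}\le C\Big(\frac\Delta\lambda+S(N)^{2/k}\Delta^{1-2/k}\Big),\qquad \mathrm{Err}^2\le C\Big(\frac\Delta\lambda+N^{2/k}\Delta\Big).$$

*Proof.* Let $\Gamma\subset H$ have at most $N$ points, with nearest-point map $q$. Condition on $G$ and the fits, and apply Lemma 2 with the set $G\Gamma$. By (1),
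$$\mathbb E\sigma^2\le\mathbb E|z(X)-Gq(U(X))|^2\le2\varepsilon_{\mathcal A}^2+2\,\mathbb E\|U(X)-q(U(X))\|^2 .$$
Put $R(x)=\operatorname{dist}(z(x),\mathcal C)$. Taking the infimum over $\Gamma$ gives
$$\mathbb E\min\{1,R(X)^2/\lambda\}\le\mathbb EM/n\le24\Delta/\lambda. \tag{3}$$

Draw $X'$ from the bin of $X$, and put $V=U(X)$ and $V'=U(X')$. Given $G$, the fits and the centers, both $X$ and $X'$ have the marginal law of $X$. So Theorem 4 applies.

Let $A$ be the event that $R(X)^2<\lambda$ and $R(X')^2<\lambda$. By (3), $\mathbb P(A^c)\le48\Delta/\lambda$. Since $z(X)$ and $z(X')$ have the same nearest center,
$$|G(V-V')|\le|GV-z(X)|+R(X)+R(X')+|z(X')-GV'| .$$
By (1) and (3), $\mathbb E(|G(V-V')|^21_A)\le4(2\varepsilon_{\mathcal A}^2+48\Delta)$, so $\tau\le201\Delta$. On $A^c$ we use $\|V-V'\|\le2$. Theorem 4 now gives
$$\mathbb E\|V-V'\|^2\le C\Big(\frac\Delta\lambda+S(N)^{2/k}\Delta^{1-2/k}\Big),\qquad(\mathbb E\|V-V'\|)^2\le C\Big(\frac\Delta\lambda+N^{2/k}\Delta\Big). \tag{4}$$
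The third sample is independent of the bins, so Lemma 1 and (3) complete the proof. $\square$

*Proof of Theorem 1(a).* For $\lambda=1$ we have $S(N)\le N\le n\Delta$. Hence $S(N)^{2/k}\Delta^{1-2/k}\le n^{2/k}\Delta\le e^2\Delta$. The algorithm does not depend on $N$, so we may take the infimum over $N$. $\square$

*Proof of Theorem 2, upper bounds.* Let $N$ attain $\Psi_k(h)$ and take $\lambda=N^{-2/k}$. Then
$$\Delta\le\bar\Delta:=4\varepsilon^2+h(N)+\lambda N/n,\qquad \bar\Delta/\lambda=N^{2/k}\bar\Delta\le4\Psi_k(h).$$
Theorem 5 gives the bound on $\mathrm{Err}^2$. Under the additional hypothesis,
$$S(N)\le h(N)\sum_{l<N}(N/l)^\gamma\le N\bar\Delta/(1-\gamma),$$
which gives the bound on Reg. $\square$

Corollary 1 and the upper bound in Theorem 3 are proved in Appendices A.4 and A.5.

### 4.3 No Wrapper Does Better

The lower bounds come from conditional laws arranged on two points, on a cube and on a sphere. The constructions are in Appendix B.

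**Proposition 1.** *Fix $k,n\ge1$, a $k$-fit wrapper, $\varepsilon\in[0,1]$ and $r\in(0,1]$.*

*(a) There are $P$ and an $\varepsilon$-oracle with $D(1)\le\varepsilon^2$, $D(2)=0$ and $\mathrm{Err}\ge\varepsilon/4$.*

*(b) There are $P$ and a $0$-oracle with $D(N)\le(r/k)^2N^{-1/k}$ for all $N$, $D(4n)=0$ and $\mathrm{Err}\ge r/(500k)$.*

*(c) Let $N_0$ be a positive integer and $\eta=12N_0^{-1/k}$. Suppose that either*

- *(i) $N_0\ge48nr^2$, or*
- *(ii) $r\eta\le\varepsilon$ and $\eta\le(192(k+1))^{-1/2}$.*

*Then there are $P$ and an $\varepsilon$-oracle with $D(N)\le3r^2N^{-2/k}$ for all $N$, $D(N_0)=0$ and $\mathrm{Err}\ge r/(40(k+1)^2)$.*

*Proof of Theorem 1(b).* Apply (b) with $r=1$, and take $N=q^k$ with $q=\lceil2\cdot500^2B\rceil$. The hypothesis gives
$$\frac1{500^2k^2}\le\frac B{k^2q}+\frac{Bq^k}n .$$
The first term on the right is at most half the left side. So $n\le k^2q^{k+1}\le q^{3k}$. $\square$

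*Proof of Theorem 2, lower bound.* Write $\Psi=\Psi_k(h)\in(0,3]$ and $r=\sqrt\Psi/24$. Let $N_0$ be the least positive integer with $N_0^{2/k}\varepsilon^2+N_0/n\ge\Psi/2$. For $N<N_0$, the definition of $\Psi$ gives
$$h(N)\ge(\Psi/2)N^{-2/k}\ge3r^2N^{-2/k}.$$
Thus any distribution supplied by (c) satisfies $D\le h$, and it has $\mathrm{Err}^2\ge c\Psi/k^4$.

If $N_0/n\ge\Psi/4$, condition (i) holds. Otherwise $N_0^{2/k}\varepsilon^2\ge\Psi/4$, which says that $r\eta\le\varepsilon$. Then either (ii) holds, or $N_0^{2/k}\le Ck$ and hence $\Psi\le Ck\varepsilon^2$. In the last case we apply (a), whose distribution satisfies $D\le h$ because $h(1)\ge\varepsilon^2$. $\square$

*Proof of Theorem 3, lower bound.* Let $\kappa=\min_{N<4n}N^{1/k}h(N)$. Writing $N=e^{kx}$ shows that
$$N^{1/k}h(N)\ge k^{-\beta}e^x(1+x)^{-\beta}\ge c_\beta k^{-\beta}.$$
Also $\kappa\ge h(4n)\ge c_\beta(1+\ln n)^{-\beta}$. Hence $\kappa\ge c_\beta m^{-\beta}$. Part (b) with $r=\min\{1,k\sqrt\kappa\}$ gives a distribution with $D\le h$ and $\mathrm{Err}^2\ge c\min\{k^{-2},\kappa\}$. Part (a) supplies the term $\varepsilon^2$. $\square$

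## 5 Related Work

Binning by point predictions, and forecasting with the responses in the bin, is taken from [7]. Unlike LSF, our forecaster fills its bins with held-out data. Distributional index models [8] and EasyUQ [21] also build a distribution from one real-valued prediction, and they can recover the full conditional law only when that prediction is sufficient. Minimax rates for distributional regression under scoring rules are studied in [17, 15]. Our question concerns a different resource, the number of calls to a given point estimator. The oracle model follows statistical queries [14] and structure-agnostic estimation [1].

The standard reductions to regression use threshold indicators [5] or basis functions [11], and Remark 2 applies to their linear forms. The closest reduction to ours is that of Hsu, Kakade, Langford and Zhang [9]. They regress random projections of a label vector and prove regret bounds for approximately sparse conditional means. Theorem 1 replaces sparsity by the unknown geometry of the conditional laws, which the bins learn from the data. Random transformations of the response also appear in dimension reduction [24], distributional forests [4] and simulation-based inference [18]. The link between Brownian motion and energy distances is exploited in [19]. The rule for opening bins is Meyerson's [16], in the squared-distance form used in [3].

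That $\ln N$ Gaussian coordinates preserve the geometry of $N$ points is the Johnson–Lindenstrauss lemma [12]. Hölder inverses of low-dimensional projections were studied by Hunt and Kaloshin [10]. The exponent $1-s/k$ occurs in analog compression [23] and in the work of Barański, Gutman and Śpiewak [2]. They consider a measure on a compact Euclidean set of upper box dimension $s<k$. They show that almost every $k$-dimensional projection has, on a set of full measure, a pointwise Hölder inverse of every order below $1-s/k$, and that this range is sharp. The sphere is a familiar obstruction in that literature. Theorem 4 differs from these results in giving averaged bounds for every measure on a Hilbert ball, with absolute constants and for couplings that depend on the projection.

The upper bound $k^{-2}$ in Theorem 3 reflects Kashin's results on the widths of smoothness classes [13], and our proof of it is the standard argument through Gordon's theorem [6]. Removing adaptivity by successive rotations, as in Appendix B, is a device from information-based complexity [22].

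# A Proofs of the Upper Bounds

## A.1 Proof of Lemma 1

Let $\bar U(x)$ be the mean of $U(X)$ over the cell of $x$. A cell of probability $p>0$ receives $K\sim\mathrm{Bin}(n,p)$ observations. Given $K$, the mean of $\|\hat U-\bar U\|^2$ on this cell is at most $1/K$ if $K>0$, and at most $4$ if $K=0$. The cell's contribution to $\mathbb E\|\hat U(X)-\bar U(X)\|^2$ is therefore at most
$$p\,\mathbb E\frac2{K+1}+4p(1-p)^n\le\frac2n+\frac4{en}\le\frac4n .$$

Given the cell, $X$ and $X'$ are IID. Hence $X'$ has the law of $X$, and
$$\mathbb E\|\bar U(X)-U(X)\|^2=\tfrac12\mathbb E\|U(X)-U(X')\|^2,\qquad\mathbb E\|\bar U(X)-U(X)\|\le\mathbb E\|U(X)-U(X')\| .$$
The function $\hat U-\bar U$ is constant on cells and so is orthogonal to $\bar U-U$. This proves the first bound. The triangle inequality gives the second. $\square$

## A.2 Proof of Lemma 2

Let $\mathcal C_i$ be the set of centers after $i$ points, and put $w_i(z)=\min\{1,\operatorname{dist}(z,\mathcal C_i)^2/\lambda\}$, with $w_0=1$. Then $\mathbb EM=\sum_{i<n}\mathbb E\int w_i\,d\nu$. The functions $w_i$ decrease with $i$, which gives the first inequality.

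Let $F$ be the Voronoi cell of a point $v$ of the fixed set. Suppose that it has mass $p>0$, and let $\sigma_F^2$ be the conditional mean of $|Z-v|^2$ on $F$. By Markov's inequality, $F^\circ=\{z\in F:|z-v|^2\le2\sigma_F^2\}$ has mass at least $p/2$. Every $z'\in F^\circ$ satisfies
$$\int_F|z-z'|^2\,d\nu(z)\le6p\sigma_F^2 .$$
So if $\mathcal C_i$ meets $F^\circ$, then $\int_Fw_i\,d\nu\le6p\sigma_F^2/\lambda$.

In any case, $w_i(z)\le2w_i(z')+2|z-z'|^2/\lambda$. Integrate this over $z\in F$ and average over $z'\in F^\circ$. Together, the two observations give
$$\int_Fw_i\,d\nu\le\frac{12p\sigma_F^2}\lambda+4\cdot1\{\mathcal C_i\cap F^\circ=\emptyset\}\int_{F^\circ}w_i\,d\nu .$$
The expectation of the last term is four times the probability that the first center in $F^\circ$ is added at step $i+1$. These probabilities sum to at most one. Summing over $i$ and over the cells gives $\mathbb EM\le12n\sigma^2/\lambda+4N$. $\square$

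## A.3 Proof of Theorem 4

We use the following fact. If $\xi\ge0$ and $\mathbb P(\xi>y)\le b(\sqrt e/y)^k$ for all $y\ge1$, then every event $E$ satisfies
$$\mathbb E(\xi^21_E)\le\mathbb P(E)+\int_0^\infty\min\{\mathbb P(E),b(e/x)^{k/2}\}\,dx\le\mathbb P(E)+3e\,b^{2/k}\,\mathbb P(E)^{1-2/k}. \tag{5}$$
The last step evaluates the integral and uses $k/(k-2)\le3$.

**Approximating sets.** Put $I=\lceil\log_2N\rceil$. For $0\le i\le I$, fix a nonempty $\Gamma_i\subset H$ with at most $\min\{2^i,N\}$ points. Let $q_i$ be its nearest-point map and $d_i(u)=\|u-q_i(u)\|$. We argue as if $\mathbb E\,d_i(V)^2=D(\min\{2^i,N\})$. In general one takes nearly optimal sets and passes to the limit in the final bounds. Since $D$ is nonincreasing,
$$\sum_{i<I}2^i\,\mathbb E\,d_i(V)^2\le2S(N). \tag{6}$$

Define
$$a_i(u)=d_i(u)+|G(u-q_i(u))|,\qquad K_i(u)=1\vee\max_{v\in\Gamma_0\cup\dots\cup\Gamma_i,\ v\ne u}\frac{\|u-v\|}{|G(u-v)|},$$
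and let $T=|G(V-V')|+a_I(V)+a_I(V')$. Each of $V,V'$ is independent of $G$, so $\mathbb E\,a_I(V)^2=\mathbb E\,a_I(V')^2\le4D(N)$. Hence $\mathbb E(T^21_A)\le24\tau$.

For $j\le i$, passing through the point $q_j(V')$ gives
$$\|V-V'\|\le K_i(V)\,|G(V-q_j(V'))|+d_j(V')\le K_i(V)\big(|G(V-V')|+a_j(V')\big). \tag{7}$$
The same holds with $V$ and $V'$ exchanged.

**The mean.** Taking $i=j=I$ in (7) gives $\|V-V'\|\le K_I(V)T$. By (2) and a union bound over fewer than $4N$ points, $\mathbb P(K_I(V)>y)\le4N(\sqrt e/y)^k$ for $y\ge1$. By (5), $\mathbb EK_I(V)^2\le CN^{2/k}$. The Cauchy–Schwarz inequality proves the second assertion. We also see that $V=V'$ almost surely on $\{T=0\}$.

**The mean square.** When $T$ is large, we use a smaller approximating set. For $t\in\{2^l:l\in\mathbb Z\}$, let $A_t=A\cap\{t/2<T\le t\}$. Then
$$\sum_tt^2\,\mathbb P(A_t)\le96\tau. \tag{8}$$
Let $\ell_t(u)$ be the least $i\le I$ with $a_i(u)\le t$. Put $\xi_t(u)=K_{\ell_t(u)}(u)$ if this index exists and is positive, and $\xi_t(u)=1$ otherwise.

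On $A_t$, both $\ell_t(V)$ and $\ell_t(V')$ exist. If both are zero, then $\|V-V'\|\le2t$ because $\Gamma_0$ is a single point. Otherwise, apply (7) or its mirror image, with $i$ the larger index and $j$ the smaller. In both cases,
$$\|V-V'\|\le2t\max\{\xi_t(V),\xi_t(V')\}\quad\text{on }A_t. \tag{9}$$

For $y\ge1$, the event $\xi_t(u)>y$ implies that $a_{i-1}(u)>t$ and $K_i(u)>y$ for some $1\le i\le I$. Fix $u$, $i$ and a point $v\ne u$. Let $w$ be the component of $u-q_{i-1}(u)$ orthogonal to $u-v$. On the event $|G(u-v)|<\|u-v\|/y$, the image of the parallel component has length at most $d_{i-1}(u)$, so
$$a_{i-1}(u)\le2d_{i-1}(u)+|Gw| .$$
Now $Gw$ is independent of $G(u-v)$, and $\|w\|\le d_{i-1}(u)$. By (2),
$$\mathbb P\Big(a_{i-1}(u)>t,\ |G(u-v)|<\frac{\|u-v\|}y\Big)\le\Big(\frac{\sqrt e}y\Big)^k\,\mathbb P\big((2+\chi)d_{i-1}(u)>t\big).$$
Sum over the fewer than $2^{i+1}$ points $v$ and over $i$, and integrate over $u$. With $\chi$ independent of $V$, we obtain
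$$\mathbb P(\xi_t(V)>y)\le b_t(\sqrt e/y)^k,\qquad b_t=\sum_{i=1}^I2^{i+1}\,\mathbb P\big((2+\chi)d_{i-1}(V)>t\big).$$
The same bound holds for $V'$. Since $\sum_tt^21\{t<x\}\le4x^2/3$ and $\mathbb E(2+\chi)^2\le9$, inequality (6) gives
$$\sum_tt^2b_t\le96\,S(N). \tag{10}$$

By (9) and (5),
$$\mathbb E(\|V-V'\|^21_A)\le4\sum_tt^2\,\mathbb P(A_t)+12e\sum_t(2t^2b_t)^{2/k}\big(t^2\,\mathbb P(A_t)\big)^{1-2/k}.$$
Hölder's inequality for the last sum, together with (8) and (10), proves the first assertion. $\square$

## A.4 Proof of Corollary 1

Given $W_j$, the mean squared error of $f_j$ tends to zero and is at most $4\|W_j\|_\infty^2$. Its expectation does not depend on $j$, so $\varepsilon_{\mathcal A}\to0$ by dominated convergence. In (3) and (4), let $n\to\infty$ with $N$ fixed, using $S(N)\le N$ and $k_n\to\infty$. Then let $N\to\infty$. This shows that $\mathbb EM/n\to0$ and $\mathbb E\|V-V'\|^2\to0$.

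Let $\mu$ be the law of $U(X)$. A CDF is the limit of its averages over shrinking intervals to the right, so $P(Y\le y\mid X)=F_y(U(X))$ for a bounded Borel function $F_y$ on $H$. The family $\{F_y\}$ is totally bounded in $L^2(\mu)$, because
$$\|F_y-F_{y'}\|_{L^2(\mu)}^2\le|P(Y\le y)-P(Y\le y')| .$$
Lipschitz functions are dense in $L^2(\mu)$. So for each $\delta>0$ there is an $L$ such that every $F_y$ is within $\delta$ of an $L$-Lipschitz function. Lemma 1, applied with $1\{Y\le y\}$ in place of $\varphi(Y)$, gives
$$\sup_y\mathbb E\big|\hat F(y\mid X)-F_y(V)\big|^2\le\frac{4\,\mathbb EM}n+\frac32\big(2\delta^2+L^2\,\mathbb E\|V-V'\|^2\big).$$
Let $n\to\infty$ and then $\delta\to0$. $\square$

## A.5 Proof of the Upper Bound in Theorem 3

For $k\le2$ the claim is trivial, since $\mathrm{Reg}\le1$. For $k\ge3$ we give one wrapper for each term of the minimum.

**The bound $\varepsilon^2+m^{-\beta}$.** Apply Theorem 5 with $\lambda=1$ and $N=\lceil e^{(m-1)/2}\rceil$. We have $h(N)\le2^\beta m^{-\beta}$ and $N/n\le2/\sqrt n\le C_\beta m^{-\beta}$. Hence
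$$\Delta\le\bar\Delta:=C_\beta(\varepsilon^2+m^{-\beta}),$$
where we take $C_\beta\ge1$. Also $S(N)/\bar\Delta\le2e^{k/2}k^\beta$, and the $(2/k)$-th power of this quantity is bounded in terms of $\beta$. So $\mathrm{Reg}\le C_\beta\bar\Delta$.

**The bound $\varepsilon^2+k^{-2}$.** Keep step 1 of Algorithm 1, and replace the bins by the convex program
$$\hat Q_x\in\arg\min_Q\ \sum_{j=1}^k\Big(f_j(x)-\int W_j\,dQ\Big)^2$$
over all distributions on $[0,1]$. The set $\mathcal K$ of all $u_Q$ is convex and compact, and its norm topology is that of weak convergence of $Q$. We have $Gu_Q=k^{-1/2}(\int W_j\,dQ)_j$. Thus $G$ is continuous on $\mathcal K$ and, by compactness, on $\mathcal K-\mathcal K$. In particular, a measurable minimizer exists.

We use three published facts. Here $\mathcal N(T,\delta)$ is a covering number and $\omega(T)=\mathbb E\sup_{v\in T}\sqrt k\,(Gv)_1$ is the Gaussian width.

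- Monotone functions with values in $[0,1]$ satisfy $\ln\mathcal N(\cdot,\delta)\le C/\delta$ in $L^2[0,1]$ [20, Theorem 2.7.5].
- For $T$ in the unit sphere, $\omega(T)\le C\int_0^2\sqrt{\ln\mathcal N(T,\delta)}\,d\delta$ (Dudley's bound, [20, Corollary 2.2.8]).
- For finite $T$ in the unit sphere, $\sqrt k\min_{v\in T}|Gv|\ge\sqrt{k/2}-\omega(T)-t$ with probability at least $1-e^{-t^2/2}$ (Gordon's inequality [6] with Gaussian concentration).

Let $T=\{v/\rho:v\in\mathcal K-\mathcal K,\ \|v\|=\rho\}$. The first two facts give $\omega(T)\le C\rho^{-1/2}$. This is at most $\sqrt k/5$ when $\rho=C'/k$ with $C'$ large enough. The third fact extends to $T$ by separability and continuity. Taking $t=\sqrt k/5$, we find that $|Gv|\ge1/4$ for all $v\in T$, with probability at least $1-e^{-k/50}$.

The set $\mathcal K-\mathcal K$ is convex and contains $0$. So on this event every $v\in\mathcal K-\mathcal K$ satisfies $\|v\|\le\rho+4|Gv|$. By minimality, $|G(\hat U(x)-U(x))|\le2|z(x)-GU(x)|$. Since $\mathcal K$ has diameter $1$, equation (1) yields
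$$\mathrm{Reg}\le2\rho^2+128\,\varepsilon_{\mathcal A}^2+e^{-k/50}\le C(\varepsilon^2+k^{-2}).\qquad\square$$

# B Proof of Proposition 1

In each construction, $X$ is uniform on $L$ points, and each point receives an independent random parameter. The oracle is deterministic given the parameters, and returns $0$ away from these points. We bound the expected error at a fixed point $x$, averaged over the parameters. The bound is the same for every $x$, so some realization of the parameters has at least this value of Err.

## B.1 Two Points

Let $L=4n$ and let $\sigma_x$ be independent uniform signs. Given $X=x$, let $Y\in\{0,1\}$ equal $1$ with probability $(1+\sigma_x\varepsilon)/2$. The two possible values of $U(x)$ are at distance $\varepsilon$, so $D(1)\le\varepsilon^2$ and $D(2)=0$.

The oracle returns $(\psi(x,0)+\psi(x,1))/2$, which has error at most $\varepsilon$ and does not involve the signs. With probability at least $1/2$, the point $x$ is absent from the $2n$ observations. Given this event, the forecast is independent of $\sigma_x$, so its mean error at $x$ is at least $\varepsilon/2$. This proves (a).

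## B.2 Reduction to Linear Measurements

Let $p>k$. For $\theta\in[-1,1]^p$, let $Q_\theta$ put mass $(1+\theta_i)/(2p)$ at $(i-1)/p$ and mass $(1-\theta_i)/(2p)$ at $(i-\frac12)/p$, for $i=1,\dots,p$. Direct computation gives, for $|\psi|\le1$,
$$\|u_{Q_\theta}-u_{Q_{\theta'}}\|^2=\frac{|\theta-\theta'|^2}{8p^3},\qquad\Big|\int\psi\,d(Q_\theta-Q_{\theta'})\Big|\le|\theta-\theta'|,\qquad\mathrm{KL}(Q_\theta\|Q_0)\le\frac{|\theta|^2}p. \tag{11}$$
In the last bound, the right side is the chi-squared divergence.

Each point $x$ now has a parameter $\Theta_x\in[-1,1]^p$, and the oracle answers $\psi$ with
$$f(x)=\int\psi(x,y)\,Q_{r\Theta_x}(dy). \tag{12}$$
Project $\hat U(x)$ orthogonally onto the affine span of the $u_{Q_\theta}$. This gives a vector $\hat\theta\in\mathbb R^p$ such that
$$\|\hat U(x)-u_{Q_{r\theta}}\|\ge r(8p^3)^{-1/2}|\hat\theta-\theta|\quad\text{for all }\theta\in[-1,1]^p. \tag{13}$$

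Fix the seed, the observations and the parameters of all points other than $x$. The answers at those other points are determined by the targets. By induction, each target is therefore a function of the earlier answers at $x$. These answers are affine in $\Theta_x$. So $\hat\theta$ is computed from $k$ adaptively chosen affine measurements of $\Theta_x$.

**Lemma 3.** *Suppose that $\hat\theta$ is computed from $k$ adaptively chosen affine measurements of $\theta\in\mathbb R^p$. There is a measurable bijection $\theta\mapsto(v,w)\in\mathbb R^k\times\mathbb R^{p-k}$ that preserves the norm, Lebesgue measure and the uniform law on the unit sphere, and there is a function $\zeta$ such that $|\hat\theta-\theta|\ge|w-\zeta(v)|$ for all $\theta$.*

*Proof.* We change coordinates in $k$ steps, so that after step $j$ the first $j$ coordinates determine the first $j$ measured values. Before step $j$, the first $j-1$ coordinates determine which affine function is measured next. Keep these coordinates. Apply to the others an orthogonal matrix, depending only on the kept ones, after which this function involves only the first $j$ coordinates. Gram–Schmidt orthogonalization provides a measurable choice of the matrix.

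Each step is a norm-preserving bijection, and it preserves Lebesgue measure by Fubini's theorem. It also preserves the uniform law on the sphere, since under that law the remaining coordinates are conditionally uniform on a sphere. After $k$ steps we have $(v,w)=O(v)\theta$ with $O(v)$ orthogonal, and $\hat\theta$ is a function of $v$. Let $\zeta(v)$ consist of the last $p-k$ coordinates of $O(v)\hat\theta$. $\square$

## B.3 The Cube

Take $p=2k$ and $L=4n$. Let $\Theta_x$ be uniform on $[-1,1]^p$, and let $Y$ have law $Q_{r\Theta_x}$ given $X=x$. Then (12) is a $0$-oracle and $D(4n)=0$. By (11), a grid with $q=\lfloor N^{1/p}\rfloor\ge N^{1/p}/2$ points per axis gives
$$D(N)\le\frac{r^2}{8p^2q^2}\le(r/k)^2N^{-1/k}.$$

With probability at least $1/2$, the point $x$ is absent from the observations. On this event, $\Theta_x$ remains uniform given everything fixed in Section B.2. By Lemma 3, the set of $\theta$ in the cube with $|\hat\theta-\theta|\le\sqrt p/20$ has volume at most that of
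$$\{(v,w):|v|\le\sqrt p,\ |w-\zeta(v)|\le\sqrt p/20\}.$$
A ball of radius $t$ in $\mathbb R^k$ has volume at most $(2\pi et^2/k)^{k/2}$. So this volume is at most $(4\pi e/20)^k\le4^k/2$, which is half the volume of the cube. By (13), the expected error at $x$ is at least
$$\frac14\cdot\frac{\sqrt p}{20}\cdot\frac r{\sqrt{8p^3}}\ge\frac r{500k}.$$
This proves (b).

## B.4 The Sphere

Take $p=k+1$, and let $\Theta_x$ be uniform on the unit sphere of $\mathbb R^p$.

**Covering the sphere.** For $\delta\le1$, a maximal $\delta$-separated subset of the sphere is a $\delta$-net. Comparing volumes in a spherical shell bounds its size by
$$\frac{(1+\delta/2)^p-(1-\delta/2)^p}{(\delta/2)^p}\le2p(3/\delta)^k\le(12/\delta)^k .$$
Hence, for every $N$, the sphere is covered by $N$ balls of radius $12N^{-1/k}$. If this radius exceeds $1$, one ball at the origin suffices.

**The distribution.** In case (i), take $L=N_0$ and let $\Pi$ be the identity. In case (ii), take any integer $L\ge48nr^2$, and let $\Pi$ be the nearest-point map onto an $\eta$-net of the sphere with at most $N_0$ points. Let $Y$ have law $Q_{r\Pi(\Theta_x)}$ given $X=x$.

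In both cases there are at most $N_0$ distinct conditional laws, so $D(N_0)=0$. By (11), the rule (12) is an $\varepsilon$-oracle, and
$$D(N)\le\frac{144\,r^2N^{-2/k}}{8p^3}\le3r^2N^{-2/k}.$$
In both cases we also have $L\ge48nr^2$ and $|\Pi(\Theta_x)-\Theta_x|\le1/(8\sqrt{3p})$.

**The error.** Consider a second experiment, with expectation $\mathbb E_0$, in which the observed responses at $x$ are drawn from $Q_0$. Everything else, including (12), is unchanged. In this experiment $\Theta_x$ is independent of everything fixed in Section B.2. So the pair $(v,w)$ of Lemma 3 is uniform on the sphere, and the scalar $w$ is symmetric given $v$. Since $\min\{1,|\cdot|\}$ is subadditive,
$$\mathbb E_0\min\{1,|\hat\theta-\Theta_x|\}\ge\tfrac12\,\mathbb E_0\min\{1,2|w|\}\ge\tfrac12\,\mathbb E_0|w|\ge\frac1{2\sqrt{3p}} .$$
The last step is Hölder's inequality, with $\mathbb E_0w^2=1/p$ and $\mathbb E_0w^4\le3/p^2$.

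By (11), the Kullback–Leibler divergence between the joint laws of the parameters, seed and observations in the two experiments is at most $2nr^2/(Lp)\le1/(24p)$. By Pinsker's inequality, their total variation distance is at most $1/(4\sqrt{3p})$. In the original experiment, therefore,
$$\mathbb E|\hat\theta-\Pi(\Theta_x)|\ge\frac1{2\sqrt{3p}}-\frac1{4\sqrt{3p}}-\frac1{8\sqrt{3p}}=\frac1{8\sqrt{3p}} .$$
By (13), the expected error at $x$ is at least $r/(8\sqrt{24}\,p^2)\ge r/(40(k+1)^2)$. This proves (c). $\square$
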